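# A percolation threshold for causal feature selection in time series with latent common causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dependencies have a single lag and latent common causes have no memory, the causes of a target series can be identified by conditioning on one node of every observed series. We ask how long a record must be before this conditioning can be trusted. Consider $n$ binary series, each with at most $d$ observed parents, which together can shift its probability by at most $\kappa$. Let $\rho$ be the largest solution in $[0,1]$ of $\rho=\kappa(1-(1-\rho)^d)$. For a target with boundedly many causes, an effect larger than $\rho$ can be certified from $\Theta(\log n)$ time steps in polynomial time. An effect smaller than $\rho$ requires $\Theta(n\log n)$ steps, and cannot be certified in polynomial time if one-way functions exist. The lower bounds hold even when the target has a single cause, which is direct and unconfounded. For arbitrary targets, logarithmic records suffice for every fixed effect size if and only if $d\kappa\le1$.

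## 1 INTRODUCTION

A candidate series may predict a target because it causes the target, or because both reflect a past that the analyst has not adjusted for. Causal feature selection has to separate the two cases, often with many candidates and a short record.

Mastakouri, Schölkopf and Janzing (2020) showed how to do this in the presence of latent series. Their method, SyPI, conditions on one suitably shifted node from each observed series. Its completeness rests on single-lag dependencies and on the absence of memory in the latent series that act on the target. The theory is stated for exact conditional independences, and each test is counted at unit cost. Fesanghary and Gopal (2025) added nonlinear tests and evaluated them by simulation. The conditioning set, however, has $n-1$ elements, and in general the number of samples needed to test independence given $n-1$ bits is exponential in $n$ (Canonne et al., 2018).

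This leads to our question. *If the latent series have no memory, can the observed series hide a memory among themselves, and how large an effect can it fake?* Such a memory would be a function of the conditioning set, so it would be harmless at the population level. An analyst who cannot find that function nevertheless faces what amounts to a persistent hidden confounder.

We answer the question for binary series with arbitrary mechanisms. The supremum of the effects that can be faked is the survival probability $\rho$ of a branching process determined by the in-degree and the coupling strength. Above $\rho$, contingency tables of bounded dimension certify causation, without faithfulness. Below $\rho$, we construct systems in which a non-cause is indistinguishable from a direct, unconfounded cause for order $n\log n$ steps, and we show that this order is tight. Related work is compared in Section 4.

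## 2 THEORY AND METHODS

We observe binary candidates $X^1,\dots,X^{n-1}$ and a binary target $Y=X^n$. The latent series are collected in $U$. Fix an integer $d\ge2$ and a number $\kappa\in(0,1]$.

**Assumptions:**

- **A1 (Single lags).** After each series is shifted by its known lag, every arrow between different series joins nodes with the same time index. The only other arrows are $X^v_{t-1}\to X^v_t$. The summary graph is acyclic. We use the shifted indices throughout.
- **A2 (Memoryless common causes).** The $U_t$ are i.i.d. and have no observed parents. Their dimension and range are arbitrary, and they may act on every observed series.
- **A3 (Time-invariant mechanisms).** Writing $\mathrm{pa}(v)$ for the observed parents of $v$ in the summary graph,
$$X^v_t=\mathbf 1\{\xi^v_t\le p_v(X^v_{t-1},X^{\mathrm{pa}(v)}_t,U_t)\}.$$
The $\xi^v_t$ are uniform on $[0,1]$. They, the $U_t$ and the initial state are mutually independent.
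- **A4 (In-degree).** $|\mathrm{pa}(v)|\le d$ for all $v$.
- **A5 (Coupling).** $|p_v(b,z,u)-p_v(b,z',u)|\le\kappa$ for all $v,b,z,z',u$.

A *system* is a model satisfying A1–A5. Assumptions A1 and A2 are somewhat stronger than their counterparts in Mastakouri et al., which constrain only the paths leading to $Y$ and only some of the latent series. Our lower bounds therefore apply within their class of graphs. Assumption A5 is void when $\kappa=1$.

**Terminology-Notation:**

- **T1.** A *cause* is a candidate with a directed path to $Y$ in the summary graph.
- **T2.** The *slice* $V_t=(X^1_t,\dots,X^n_t)$ is a Markov chain. A *record* of length $T$ is $V_0,\dots,V_T$. The SyPI conditioning set for candidate $i$ is $V^{-i}_{t-1}$, the previous slice without coordinate $i$.
- **T3.** Put $m(x)=P(Y_t=1\mid V_{t-1}=x)$. The *effect* of candidate $i$ is $\Delta_i(x)=m(x^{i\leftarrow1})-m(x^{i\leftarrow0})$.
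- **T4.** A system has *mixing time at most $\tau$* if, from every initial state, the law of $V_\tau$ is within total variation distance $1/4$ of a stationary law $\pi$. The distance after $j\tau$ steps is then at most $2^{-j}$.
- **T5.** For $\sigma,\omega>0$, candidate $i$ is a *$(\sigma,\omega)$-cause* if
$$E_\pi\big[\operatorname{Var}(X^i\mid V^{-i})\,\mathbf 1\{|\Delta_i|\ge\sigma\}\big]\ge\omega .$$
Here $\sigma$ is the size of the effect, and $\omega$ measures how much $X^i$ varies freely in the states where the effect occurs.
- **T6.** A method maps a record to a set of candidates. It has *level $\alpha$* if in **every** system it reports some non-cause with probability at most $\alpha$.
- **T7.** Put $\psi(x)=\kappa(1-(1-x)^d)$, $\rho_0=1$ and $\rho_{r+1}=\psi(\rho_r)$. Then $\rho_r$ decreases to the largest fixed point $\rho\le\kappa$ of $\psi$ in $[0,1]$.

The function $\psi$ is increasing and strictly concave, with $\psi'(0)=d\kappa$. Hence $\rho=0$ exactly when $d\kappa\le1$. When $d\kappa>1$, the iterates of any point of $(0,1]$ converge to $\rho$.

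At the population level one test suffices. By A3, $m$ depends only on the coordinates of $Y$ and its causes, so every non-cause satisfies
$$X^i_{t-1}\perp\!\!\!\perp Y_t\mid V^{-i}_{t-1}.\tag{1}$$
For a cause, the path $X^i_{t-1}\to X^i_t\dashrightarrow Y_t$ is open. If the stationary process is faithful, (1) therefore fails, and $i$ is a $(\sigma,\omega)$-cause for some $\sigma,\omega>0$. Our theorems do not assume faithfulness.

**Intuition for Theorems 1a/1b and 2:** By A5, each series behaves as if it consulted its observed parents only with probability $\kappa$. Distant series influence $Y_t$ only through an unbroken chain of consultations, and a long chain exists with probability at most about $\rho$. Conditioning on a few nearby ancestors thus removes all confounding through the past, except for a residue of about $\rho$.

Conversely, a memoryless latent series can store a bit in many observed series, which retain it through their own memory. A noisy network of further observed series can decode the bit and deliver it to $Y$ with probability arbitrarily close to $\rho$. Fresh latent bits mask the decoding.

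### 2.1 Sufficient record lengths

The following percolation bound is a variant of known ones (see Section 4). Lemmas 1, 3 and 4 are proved in the Appendix.

**Lemma 1.** *For every system and every $r\ge1$ we can write $m=g+R$, where $0\le R\le\rho_r$ and $g$ depends on at most $d^r$ coordinates, each belonging to $Y$ or to a cause.*

A *cell* is a set of slices obtained by fixing some coordinates. If $V_{t-1}$ lies in a cell for at least $N$ times $t\le T$, the *frequency* of the cell is the mean of $Y_t$ over the first $N$ of these times.

> **Algorithm 1** (parameters $r,\varepsilon,N$, with $s=d^r$).
> Report candidate $i$ if, for every set $S\not\ni i$ of at most $s$ coordinates, there are a set $S'\supseteq S$ with $i\notin S'$ and $|S'|\le2s$, and a value $z$, such that the two cells
> $$\{x^{S'}=z,\ x^i=0\},\qquad\{x^{S'}=z,\ x^i=1\}$$
> both have a frequency, and these frequencies differ by more than $\rho_r+2\varepsilon$.

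**Theorem 1a [Logarithmic records suffice for effects above $\rho$].** *Fix $\alpha\in(0,1)$, $\omega>0$, integers $\tau,s_0$, and $\sigma\in(\rho,1]$. With suitable parameters and $T=O(\log n)$, Algorithm 1 has level $\alpha$ and runs in time polynomial in $n$. In every system with mixing time at most $\tau$ and at most $s_0$ causes, it reports all $(\sigma,\omega)$-causes with probability at least $1-\alpha$.*

*If $\sigma>3\rho$, and in particular whenever $d\kappa\le1$, the bound on the number of causes can be dropped.*

*Proof.* Choose $r\geq 1$ and $\varepsilon\in(0,1/4]$ with $d^r>s_0$ and $\sigma>\rho_r+4\varepsilon$. If $\sigma>3\rho$, require also $\sigma>3\rho_r+4\varepsilon$. At most $M=(3n)^{2s+1}$ cells are involved, and the running time is polynomial. Put $N=\lceil\log(4M/\alpha)/(2\varepsilon^2)\rceil$.

*Level.* Run the chain forever, and let $t_1<t_2<\cdots$ be the times at which $V_{t-1}$ lies in a given cell. The variables $Y_{t_j}-m(V_{t_j-1})$, set to zero if $t_j=\infty$, are martingale differences with conditional range of length at most one. By the Azuma–Hoeffding inequality, the following fails with probability at most $2Me^{-2N\varepsilon^2}\le\alpha/2$:

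(E) Every frequency is within $\varepsilon$ of the average of $m$ over the corresponding visits.

Let $i$ be a non-cause, and let $S$ be the set of coordinates in Lemma 1. Then $i\notin S$. For every $S'\supseteq S$ and every $z$, the function $m$ varies by at most $\rho_r$ on $\{x^{S'}=z\}$. On (E), candidate $i$ is therefore not reported. This argument uses neither mixing nor a bound on the number of causes.

*Visits.* Put $p=\omega4^{-s}$, $b=\tau\lceil\log_2(2/p)\rceil$ and $T=b\lceil4N/p\rceil+1=O(\log n)$. Consider a cell of $\pi$-mass at least $p$. Each of $V_b,V_{2b},\dots$ lies in it with probability at least $p/2$, conditionally on its predecessors. The number of visits thus dominates a binomial variable of mean at least $2N$, and is below $N$ with probability at most $e^{-N/4}$. Except with probability $Me^{-N/4}\le\alpha/2$, all such cells have a frequency. Assume this and (E).

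*Power.* Write $m=g+R$, where $g$ depends on a set $S_1$ of at most $s$ coordinates and $0\le R\le\zeta$. If there are at most $s_0$ causes, take $g=m$ and $\zeta=0$. Otherwise take $\zeta=\rho_r$, by Lemma 1.

Let $i$ be a $(\sigma,\omega)$-cause. Given $S$, put $S'=(S\cup S_1)\setminus\{i\}$. The difference $D(z)=g(z,1)-g(z,0)$ depends only on $z=x^{S'}$, and $|D-\Delta_i|\le\zeta$. Hence the event $\{|D|\ge\sigma-\zeta\}$ contains $\{|\Delta_i|\ge\sigma\}$. By the law of total variance,
$$E_\pi\big[\operatorname{Var}(X^i\mid V^{S'})\,\mathbf 1\{|D|\ge\sigma-\zeta\}\big]\ge\omega .$$
There are at most $4^s$ values of $z$. So some $z$ with $|D(z)|\ge\sigma-\zeta$ has $\pi(z)\operatorname{Var}(X^i\mid z)\ge p$, and both of its cells have mass at least $p$. Their frequencies differ by at least
$$|D(z)|-\zeta-2\varepsilon\ \ge\ \sigma-2\zeta-2\varepsilon\ >\ \rho_r+2\varepsilon .$$
Since $S$ was arbitrary, $i$ is reported. ∎

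The next bound combines response functions (Balke and Pearl, 1997) with convex aggregation (Juditsky and Nemirovski, 2000). Its purpose is to show that Theorem 2(b) is tight.

**Theorem 1b [Records of length $n\log n$ suffice for all effects].** *Fix $\alpha,\sigma,\omega>0$ and $\tau$. There is a method of level $\alpha$ with $T=O(n\log n)$ that, in every system with mixing time at most $\tau$, reports all $(\sigma,\omega)$-causes with probability at least $1-\alpha$.*

*Proof.* Let $F$ consist of all maps $x\mapsto z^n$ defined by Boolean equations $z^v=\phi_v(x^v,z^{\mathrm{pa}(v)})$ on an acyclic graph of in-degree at most $d$. Then $|F|\le(n^d2^{2^{d+1}})^n$. Let $F_i$ consist of the members that do not depend on $x^i$. Conditioning on $(U_t,\xi_t)$ shows that $m\in\operatorname{conv}F$, and that $m\in\operatorname{conv}F_i$ if $i$ is a non-cause.

Put $\delta=\sigma^2\omega$, $\varepsilon=\delta/20$ and $L(g)=T^{-1}\sum_t(Y_t-g(V_{t-1}))^2$. Report $i$ if
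$$D_i:=\min_{\operatorname{conv}F_i}L-\min_{\operatorname{conv}F}L>\delta/2 .$$

Write $e_t=Y_t-m(V_{t-1})$, and use $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for averages along the record. By Azuma–Hoeffding, $|\langle e,f\rangle_T|\le\varepsilon$ for all $f\in F$, except with probability $2|F|e^{-2T\varepsilon^2}$. On this event,
$$\big|L(g)-L(m)-\|g-m\|_T^2\big|=2|\langle e,g-m\rangle_T|\le4\varepsilon\qquad(g\in\operatorname{conv}F).$$
Hence $D_i\le4\varepsilon$ for all non-causes.

For power we use the argument of Glynn and Ormoneit (2002). Let $P$ be the transition operator and let $\varphi$ take values in $[0,1]$. Then $\Phi=\sum_{k\ge0}(P^k\varphi-E_\pi\varphi)$ satisfies $|\Phi|\le2\tau$, and
$$\sum_{t=1}^T(\varphi(V_{t-1})-E_\pi\varphi)=\Phi(V_0)-\Phi(V_T)+\sum_{t=1}^T(\Phi(V_t)-P\Phi(V_{t-1})).$$
The last sum is a martingale with increments bounded by $4\tau$. For $T\ge8\tau/\varepsilon$ we obtain $|\langle f,f'\rangle_T-E_\pi ff'|\le\varepsilon$ for all $f,f'\in F$, except with probability $2|F|^2e^{-T\varepsilon^2/(128\tau^2)}$.

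For a $(\sigma,\omega)$-cause $i$ and any $g\in\operatorname{conv}F_i$,
$$E_\pi(g-m)^2\ge E_\pi[\operatorname{Var}(X^i\mid V^{-i})\Delta_i^2]\ge\delta .$$
Thus $\|g-m\|_T^2\ge\delta-4\varepsilon$ and $D_i\ge\delta-8\varepsilon>\delta/2$. The failure probabilities sum to at most $\alpha$ for some $T=O(\log|F|)=O(n\log n)$. ∎

### 2.2 Necessary record lengths

**Plain systems.** The observed series are $X$, $Y$, a block $W$ of $\ell$ series, and a block $G$ containing the rest. Fix $\lambda\in(0,1)$, $\theta\in(0,\kappa]$ and a law $\mu$ on $\{0,1\}^\ell$. There are two latent series, $(K_t,A_t)$ and $(J_t,Z_t)$. Their components are independent, with $K_t\sim\mathrm{Ber}(\lambda)$, $A_t\sim\mu$, $J_t\sim\mathrm{Ber}(1-\lambda)$, and $Z_t$ a vector of independent fair bits.

- If $K_t=1$, then $W_t=A_t$ and $X_t$ is a fresh fair bit. Otherwise $W$ and $X$ keep their values.
- If $J_t=1$, then $G_t=Z_t$ and $Y_t\sim\mathrm{Ber}(\theta X_t)$. Otherwise $G$ and $Y$ keep their values.

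The only arrow between different observed series is $X\to Y$, and $X$ and $Y$ share no latent parent. In the terminology of Mastakouri et al., $X$ is a direct, sg-unconfounded cause. Both SyPI conditions hold for it, because
$$P(Y_t=1\mid X_t,V_{t-1})=\lambda Y_{t-1}+(1-\lambda)\theta X_t .$$

The effect of $X$ equals $(1-\lambda)^2\theta$ in every state. On the event $\{K_t=1,J_t=0\}$, the bit $X_t$ is fair and independent of the rest of its slice. So $X$ is a $((1-\lambda)^2\theta,\lambda^2/4)$-cause. The chain forgets its past whenever $K_t=J_t=1$, so its mixing time is at most $\lceil2/(\lambda(1-\lambda))\rceil$. All records in this subsection are stationary.

**Theorem 2 [Necessary record lengths for a direct, sg-unconfounded cause].** *Fix $0<\sigma<\kappa$. There are constants $\omega,c>0$ and $\tau$ with the following property. For each statement below there is a sequence of plain systems, with $n$ series and mixing time at most $\tau$, in which $X$ is a $(\sigma,\omega)$-cause and the statement holds for all large $n$.*

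*(a) If $T\le\log_2n-7$, every method of level $\alpha$ reports $X$ with probability at most $\alpha+1/10$.*

*(b) If $\sigma<\rho$, the same bound holds for all $T\le cn\log n$.*

*(c) Let $\sigma<\rho$, and suppose that one-way functions secure against polynomial-size circuits exist. Then the same bound holds for every method of level $\alpha$ whose running time and record length are polynomial in $n$.*

The proof uses *relay networks*. These are acyclic circuits with one output gate, in which every gate has at most $d$ inputs. Gate $v$ computes a Boolean function of its inputs and multiplies the result by an independent $\mathrm{Ber}(\kappa_v)$ coin, where $\kappa_v\le\kappa$. A gate *fires* if its value is 1. A network *computes $h$ with yield $p$* if, on every input $a$ in the domain of $h$, its output fires with probability exactly $p\,h(a)$. Exactness matters, since a yield that varied with $a$ could be detected.

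**Lemma 2.** *Suppose that a relay network with at most $n-\ell-1$ gates computes $h:\operatorname{supp}\mu\to\{0,1\}$ with yield $\theta$. Then there is a system $I_h$ in which $X$ is not a cause, with the following property. A single randomized map, not depending on $h$, turns $T+2$ independent pairs $(A,B)$ with $A\sim\mu$ into*

- *a record of the plain system, if $B$ is an independent fair bit;*
- *a record of $I_h$, if $B=h(A)$.*

*Proof.* Keep the latent series and the two holding rules of the plain system. When $K_t=1$, set $W_t=A_t$ and $X_t=h(A_t)$. The series $X$ has no children.

Let $Y$ play the output gate and the series in $G$ the other gates, padding with gates that never fire. The inputs are the series in $W$. When $J_t=1$, series $v$ of $G$ reads its parents and removes the mask $Z^u_t$ from each parent $u$ in $G$. It then evaluates its gate, including the coin, and adds $Z^v_t$ modulo 2. The target does the same but adds no mask. For fixed latent values, the parents change each probability by at most $\kappa_v$. So A1–A5 hold. As before, the chain forgets its past when $K_t=J_t=1$.

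In the stationary process $X_t=h(W_t)$ for all $t$. When $J_t=1$, the unmasked values form a fresh run of the network on $W_t$, independent of $Z_t$. Thus $G_t$ is uniform and independent of that run, while $Y_t\sim\mathrm{Ber}(\theta X_t)$. The conditional law of $(G,Y)$ given the whole process $(W,X)$ is therefore the same in both systems.

The map draws the clocks $K$ and $J$, assigns the given pairs to the refreshes of $(W,X)$, and generates $(G,Y)$ by the plain rule. It needs the pairs in force at times $0,\dots,T$, and the pair in force at the last time $t\le0$ with $J_t=1$. These are at most $T+2$ pairs. ∎

In the next two lemmas $d\kappa>1$, and all constants depend only on $d$ and $\kappa$.

**Lemma 3.** *There is $\gamma>0$ such that, for every $q\ge1$, some relay network with $q$ inputs and $O(q)$ gates never fires on the zero input and fires with probability exactly $\gamma$ whenever exactly one input is 1. We call it a collector.*

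**Lemma 4.** *There is $p_0>0$ such that the function of any Boolean circuit with fan-in two and $Q\ge2$ nodes is computed with yield $p_0$ by a relay network with $O(Q\log Q)$ gates.*

*Proof of Theorem 2.* Choose a dyadic $\theta\in(\sigma,\kappa)$, with $\theta<\rho$ if $\sigma<\rho$. Choose a dyadic $\lambda>0$ with $(1-\lambda)^2\theta\ge\sigma$. This fixes $\omega$ and $\tau$. Put $T'=T+2$.

A method of level $\alpha$ reports $X$ with probability at most $\alpha$ in each $I_h$, hence also when $h$ is random. By Lemma 2, it suffices to show that $T'$ pairs $(A,h(A))$ cannot be told from independently labelled pairs with advantage above $1/10$.

*(a)* Let $\ell=n-2$, let $\mu$ be uniform, and let $h(a)=a^j$ for a uniformly random coordinate $j$. A single gate computes $h$ with yield $\theta$. The likelihood ratio against independent labels is $(2^{T'}/\ell)\sum_j\mathbf 1_{E_j}$, where $E_j$ says that coordinate $j$ matches all labels. Under independent labels these events are pairwise independent, each of probability $2^{-T'}$. The ratio therefore has variance at most $2^{T'}/\ell$. The total variation distance is at most $\frac12\sqrt{2^{T'}/\ell}\le1/10$.

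*Amplification.* For (b) and (c), any constant positive yield $p$ can be changed to $\theta$ at a constant factor in size. Feed $d^r$ independent copies of the network into a complete $d$-ary tree of OR gates with coins $\mathrm{Ber}(\kappa)$. The yield becomes the $r$-th iterate $\psi^{r}(p)$, which tends to $\rho>\theta$. Take a constant $r\geq1$ for which it exceeds $\theta$, and lower the coin of the root.

*(b)* Let $k=\lfloor\frac12\log_2q\rfloor$, and let $H_1,H_2$ be independent tables of fair bits with $q$ rows and $k$ columns. The input $A$ specifies two independent uniform positions $(u_1,j_1)$ and $(u_2,j_2)$. Each of the four indices is written as an indicator vector, so $\ell=2(q+k)$. Put
$$h(A)=H_1(u_1,j_1)\oplus H_2(u_2,j_2).$$

For each table $H$, build three stages:

1. For each pattern $y\in\{0,1\}^k$, a collector reads the indicators of the rows equal to $y$. If there are no such rows, use a gate that never fires.
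2. For each pair $(y,j)$, an AND gate reads that collector and the indicator of column $j$.
3. For each $b\in\{0,1\}$, a collector reads the gates $(y,j)$ with $y_j=b$.

All gates outside the collectors have coins $\mathrm{Ber}(\kappa)$. On a given input, only one output of each stage can fire. The final collector for $b$ therefore fires with probability $\gamma^2\kappa\,\mathbf 1\{H(u,j)=b\}$. The size is $O(q+k2^k)=O(q)$. Two AND gates and one OR gate combine the two tables into a network computing $h$ with yield $\gamma^4\kappa^4$. After amplification the size is still $O(q)$, uniformly in the tables. So we may take $q=\Theta(n)$.

Regard the $T'$ inputs as edges of a bipartite multigraph whose two sides are the $qk$ positions of each table. If this graph is a forest, the labels are linearly independent forms over $\mathbb F_2$ in the table entries. Given the inputs, they are then independent fair bits. The expected number of cycles of length $2j$ is at most $(T'/qk)^{2j}$. For $T'\le qk/4$, the total variation distance is thus at most $\sum_{j\ge1}16^{-j}=1/15$. Since $qk=\Theta(n\log n)$, this proves (b).

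*(c)* The assumption gives a family of functions $h:\{0,1\}^\ell\to\{0,1\}$ with circuits of size $\ell^{O(1)}$, such that polynomial-size oracle circuits distinguish a random member from a uniformly random function only with negligible advantage (Goldreich et al., 1986; Håstad et al., 1999). Let $\mu$ be uniform and $\ell=\lfloor n^{c'}\rfloor$. For small $c'>0$, Lemma 4 and amplification give networks that fit in Lemma 2.

Query the oracle at $T'$ uniform points, apply the map of Lemma 2, and run the method. This takes polynomial time if the clocks are traced back at most $n$ steps, which causes exponentially small error. A uniformly random oracle gives independent labels unless two queries coincide, an event of probability at most $T'^2\,2^{-\ell}$. A pseudorandom oracle gives a record of some $I_h$. So the method reports $X$ in the plain system with probability at most $\alpha+o(1)$. ∎

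**Remark 1.** The systems $I_h$ contain deterministic relations and are not faithful. However, their stationary law is unique, so for fixed $n$ and $T$ the law of the record is continuous in the finitely many values of the $p_v$ at these systems. Theorem 2 therefore also holds for methods that have level $\alpha$ only for Lebesgue-almost every choice of mechanisms on each graph. Discarding a null set of parameters, which is the usual justification of faithfulness, does not help.

**Remark 2.** In all these systems $Y$ is a sink and every observed series depends on its own previous value. Instantaneous effects are not essential. List the series in the order $W,X,G,Y$, with $G$ ordered topologically, and assign strictly decreasing lags. Every arrow then points strictly forward in the original time indices.

## 3 RESULTS

Fix $\alpha\le1/3$, $s_0\ge1$ and $0<\sigma<\kappa$, with $\omega$ small enough and $\tau$ large enough for Theorem 2. Consider methods of level $\alpha$ that must find all $(\sigma,\omega)$-causes with probability $1-\alpha$ whenever the mixing time is at most $\tau$ and there are at most $s_0$ causes. The theorems give the following phase diagram.

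| Effect size | Shortest record | Polynomial-time method |
|---|---|---|
| $\sigma>\rho$ | $\Theta(\log n)$ | exists |
| $\sigma<\rho$ | $\Theta(n\log n)$ | none, if one-way functions exist |

The level is required in all systems, since the analyst does not know that the target has few causes. If power is also required for any number of causes, the second row is unchanged and the first holds for $\sigma>3\rho$. In particular, **logarithmic records suffice for every fixed effect size if and only if $d\kappa\le1$.**

For $d=2$ we have $\rho=\max(0,2-1/\kappa)$. With $\kappa=0.5$, every fixed effect can be certified from a logarithmic record. With $\kappa=0.6$ we get $\rho=1/3$. A sole cause with effect $0.34$ then needs order $\log n$ steps, while one with effect $0.33$ can need order $n\log n$.

## 4 DISCUSSION

**Size of the conditioning set:** One node per series is enough for identification. For effects above $\rho$, Algorithm 1 replaces this set by sets of bounded size. Below $\rho$, no choice of conditioning sets or of independence test avoids the cost $n\log n$, because Theorem 2 applies to all methods.

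**Memoryless latent series:** In $I_h$, the bit $h(W_t)$ acts as a persistent common driver of $X$ and $Y$, although every latent series is memoryless. For an analyst with $o(n\log n)$ observations or polynomial time, excluding latent memory rules out spurious effects only when they exceed $\rho$.

**Limitations:** We treat binary series with known lags. The case $\sigma=\rho>0$ is left open. So is the range $\rho<\sigma\le3\rho$ for targets with unboundedly many causes. The constants and the exponent of the running time in Theorem 1a grow quickly as $\sigma$ approaches $\rho$. The lower bounds concern worst-case validity, and we make no claim that systems like $I_h$ are common.

**Comparison with related work:** Without structural assumptions, testing independence of two bits given a $k$-valued variable takes $\Theta(k^{6/7})$ independent samples at constant accuracy (Canonne et al., 2018). With a continuous conditioning variable, no valid test has nontrivial power (Shah and Peters, 2020). Those lower bounds use unrestricted conditional laws, whereas ours hold for sparse, noisy systems in which every mediator is observed. Logarithmic sample bounds are known for Granger tests in sparse linear autoregressions (Das and Babadi, 2021). Theorem 1a allows arbitrary binary mechanisms and memoryless confounding, and certifies causation.

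The condition $d\kappa\le1$ is familiar from the decay of information in noisy circuits (Evans and Schulman, 1999). Lemma 1 adapts the percolation bounds of Polyanskiy and Wu (2017) and Makur and Singh (2023). Lemma 4 follows the multiplexing of von Neumann (1956), and random layers as in Lemmas 3 and 4 appear in Makur, Mossel and Polyanskiy (2020). Grouping the rows of a table by pattern goes back to Lupanov (1958), and Pippenger (1985) gave such constructions for gates with small noise. The forest argument is borrowed from hashing (Czech et al., 1992). Masking wires with random bits is standard in cryptography, and cryptographic obstructions to learning are classical (Kearns and Valiant, 1994). Mossel and Steel (2004) found a jump from logarithmic to polynomial sample size at a branching threshold in phylogenetics, where strong coupling is the easy side.

To our knowledge, the new contributions are the identification of $\rho$ as the exact critical effect size for certifying a cause, and the matching record lengths on both sides of it.

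**Conclusion:** Single-lag dependencies and memoryless latent series make causes identifiable. The cost of certifying one depends on how its effect compares with the percolation probability $\rho$. As the effect falls below $\rho$, the required record jumps from order $\log n$ to order $n\log n$.

## APPENDIX: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** For fixed $b,u$, put $a=\min\{1-\kappa,\min_zp_v(b,z,u)\}$. By A5, $p_v(b,z,u)\in[a,a+\kappa]$ for all $z$. Hence
$$p_v(b,z,u)=(1-\kappa)p'_v(b,u)+\kappa p''_v(b,z,u),$$
with $p'_v$ and $p''_v$ taking values in $[0,1]$. We may therefore generate a step from $V_{t-1}=x$ by declaring each series *open* independently with probability $\kappa$. Open series use $p''_v$ and the others use $p'_v$. The law of the coins, of $U_t$ and of $\xi_t$ does not depend on $x$.

Let $C_{v,0}$ be the sure event. Let $C_{v,r}$ be the event that $v$ is open and $C_{u,r-1}$ holds for some $u\in\mathrm{pa}(v)$. The events $C_{u,r-1}$ are increasing in the coins, and by acyclicity they do not involve the coin of $v$. Decreasing events of independent coins are positively correlated (Harris, 1960). By induction,
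$$P(C_{v,r})\le\kappa\big(1-(1-\rho_{r-1})^d\big)=\rho_r .$$

Now fix all the randomness and suppose that $C_{v,r}$ fails. Either $v$ is closed, or $C_{u,r-1}$ fails for all its parents. By induction, $X^v_t$ then depends only on the coordinates of $x$ belonging to $v$ and to its ancestors within distance $r-1$. There are at most $1+d+\dots+d^{r-1}\le d^r$ of these. Take
$$g(x)=P(Y_t=1,\ C_{n,r}\text{ fails}\mid x),\qquad R(x)=P(Y_t=1,\ C_{n,r}\mid x).\qquad∎$$

**Proof of Lemma 3.** Put $\epsilon=(d\kappa-1)/4$ and $B=\lceil d^2/(2\epsilon)\rceil$. Let $z_0\ge1/\epsilon$ be a power of $d$, and set $z_{j+1}=\lceil(1+\epsilon)z_j\rceil\le(1+2\epsilon)z_j$. Take $z_0$ so large that $\sum_j\exp(-2\epsilon^2z_j/d^2)\le1/2$.

Start with a complete $d$-ary tree directed towards its root, and call its $z_0$ leaves layer 0. For $j=1,\dots,D$, layer $j$ has $Bz_j$ nodes. Each node of layer $j-1$ chooses $d$ parents from layer $j$, independently and uniformly. The nodes of layer $D$ are *ports*. All other nodes are OR gates, each open (coin equal to 1) with probability $\kappa$. A node is *reached* if it has a directed path to the root on which all other nodes are open.

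All of layer 0 is reached with probability at least $\kappa^{z_0}$. Suppose that at least $z_j$ nodes of layer $j<D$ are reached, and retain exactly $z_j$ of them. Their own coins and choices are independent of this event. Let $\Gamma$ be the number of distinct parents chosen by the open ones. It is at least the number of their choices minus the number of coinciding pairs of choices. Thus
$$E\Gamma\ge d\kappa z_j-\frac{(dz_j)^2}{2Bz_{j+1}}\ge(1+3\epsilon)z_j .$$
Changing the coin and choices of one node changes $\Gamma$ by at most $d$. The bounded-differences inequality gives $P(\Gamma<z_{j+1})\le\exp(-2\epsilon^2z_j/d^2)$.

The expected fraction of reached ports is therefore at least $2c$, where $c=\kappa^{z_0}/(4B)$. Fix a wiring for which this still holds. At least a fraction $c$ of the ports are then reached with probability at least $c$. Take the least $D\ge1$ with $cBz_D\ge q$. Since the $z_j$ grow geometrically, the network has $O(q)$ nodes.

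Assign the $q$ inputs to $q$ such ports. A port that is reached with probability $p$ copies its input with coin $\mathrm{Ber}(\kappa c/p)$. The remaining ports never fire. When exactly one input is 1, the root fires exactly if that port fires and is reached. This has probability $\gamma=\kappa c$. ∎

**Proof of Lemma 4.** Choose $\eta\in(1,2]$ and $\beta\in(0,\kappa/2]$ with $\psi(x)\ge\eta^2x$ on $[0,\beta]$. Choose $L$ with $\eta^{L-1}\kappa^3\beta^2\ge\beta$. Represent each node of the circuit by two bundles of $M$ gates, one bundle for each Boolean value. All coins are $\mathrm{Ber}(\kappa)$.

For an input node, each gate of bundle $b$ tests whether the input equals $b$. For a node computing $\phi(e,e')$, proceed as follows.

1. For each position $j\le M$, draw independent uniform positions $i_j,i'_j$. For each pair $(b,b')$, form the AND of gate $i_j$ in bundle $b$ of $e$ and gate $i'_j$ in bundle $b'$ of $e'$.
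2. For each value of $\phi$, merge the corresponding AND gates, position by position, through a binary OR tree of depth exactly two.
3. Append $L$ layers in which each gate is the OR of $d$ independent uniform positions of the preceding layer. Use the same positions for both values.

Gates belonging to wrong values never fire. For a fixed wiring, the remaining gates form an isomorphic network for every input. So the law of the firing pattern in the correct bundles does not depend on the input.

Now average over the wiring. Suppose that the correct bundles of $e$ and $e'$ have firing fractions $x,x'\ge\beta$. After step 2, the positions fire independently with probability $\kappa^3xx'$. In step 3, a layer with fraction $x$ is followed by one whose positions fire independently with probability $\psi(x)$.

Call an input bundle, a merged bundle or a layer *bad* if its fraction is below $1/\eta$ times its conditional mean. As long as none is bad, input bundles have fraction at least $\kappa/\eta\ge\beta$, and step 2 gives at least $\kappa^3\beta^2/\eta$. Each layer of step 3 takes $x$ to at least $\eta\min(x,\beta)$, so the last layer has fraction at least $\beta$. All these conditional means are bounded below by a constant. By Chernoff's inequality, some $M=O(\log Q)$ makes the probability that anything is bad at most $1/2$.

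Hence there are a wiring and a position at which the correct output bundle fires with probability $p\ge\beta/2$, and $p$ is the same for all inputs. Take that position of bundle 1 as the output, and multiply its coin probability by $\beta/(2p)$. The yield is $p_0=\beta/2$. ∎

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*; arXiv:1711.11560.
- Czech, Z., Havas, G. and Majewski, B. (1992). An optimal algorithm for generating minimal perfect hash functions. *Inform. Process. Lett.* 43.
- Das, P. and Babadi, B. (2021). Non-asymptotic guarantees for reliable identification of Granger causality via the LASSO. arXiv:2103.02774.
- Evans, W. and Schulman, L. (1999). Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45.
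- Fesanghary, M. and Gopal, A. (2025). Efficient causal discovery for autoregressive time series. arXiv:2507.07898.
- Glynn, P. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56.
- Goldreich, O., Goldwasser, S. and Micali, S. (1986). How to construct random functions. *J. ACM* 33.
- Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28.
- Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28.
- Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41.
- Lupanov, O. (1958). A method of circuit synthesis. *Izv. VUZ Radiofizika* 1.
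- Makur, A., Mossel, E. and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory* 66.
- Makur, A. and Singh, J. (2023). Doeblin coefficients and related measures. arXiv:2309.08475.
- Mastakouri, A., Schölkopf, B. and Janzing, D. (2020). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. arXiv:2005.08543.
- Mossel, E. and Steel, M. (2004). A phase transition for a random cluster model on phylogenetic trees. *Math. Biosci.* 187.
- Pippenger, N. (1985). On networks of noisy gates. *FOCS*.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
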